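# A Short Proof of the Fair Consistency Theorem for Inequality Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fair resource allocation is often modeled by maximizing the mean outcome less an inequality measure. Ogryczak (2005) proved that this criterion respects fair dominance when the measure is symmetric, convex, positively homogeneous and bounded by the maximum downside semideviation. We derive this theorem from one vector identity, to which the measure is applied once. The proof needs no sequence of transfers, induction, doubly stochastic matrices or separation argument. It also gives the strong form of the theorem, which assumes a strict bound and strict convexity on equally distributed outcomes. The bound is used at a single unit vector only. This yields the exact range of consistent trade-off coefficients for every symmetric, convex and positively homogeneous inequality measure.

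**Key Words.** Fairness, Equity, Inequality Measures, Majorization, Multiple Criteria.

## 1 Introduction

An allocation of resources among many users is judged both by its average outcome and by how evenly the outcomes are spread. A common compromise is to subtract an inequality measure from the mean. Too heavy a penalty, however, may favor an allocation that is worse for every user. Ogryczak (2005, Theorems 3 and 4) gave conditions that exclude this and make the criterion consistent with fair dominance. These two statements, the weak and the strong form of the fair consistency theorem, are the subject of this paper.

The original proof has three stages. It quotes a representation of dominance as a finite sequence of transfers followed by a permutation and a coordinatewise increase. It then proves that the criterion is monotone. Finally, it follows the sequence one transfer at a time. The monotonicity step also appears in the theory of deviation measures (Rockafellar, Uryasev and Zabarankin, 2006). Increases and equalizations are likewise treated separately in recent work on mean-deviation models (Han, Wang and Wu, 2024).

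Two other routes to such results are known. One passes through doubly stochastic matrices (Hardy, Littlewood and Pólya, 1934) and the convex hull theorem of Rado (1952). Garcia, Mashreghi, Ptak and Ross (2026) give a current account of it for symmetric gauge functions. The other uses convex duality to write the measure as a supremum of ordered weighted sums (Tsang and Shehadeh, 2022), each of which can then be summed by parts.

Our proof needs no preliminary representation of either the dominance relation or the measure. We expand the difference of two ordered vectors in the directions $\mathbf e_k-\mathbf e_{k+1}$ and $\mathbf e_m$, as is standard in majorization theory (Eaton and Perlman, 1977; Marshall and Olkin, 1979). We then express the former directions through transpositions of the *dominating* vector. All these transpositions have the same inequality as that vector, so their contributions cancel. We know of no earlier use of this cancellation to prove the theorem.

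Section 2 recalls fair dominance and verifies the one property of it that we use. Section 3 proves both forms of the theorem. Section 4 draws the consequences for bicriteria models.

## 2 Fairness and ordered outcomes

Consider $m\ge2$ services, the case of one service being trivial. A feasible allocation $\mathbf x\in Q$ produces an outcome vector $\mathbf y=\mathbf f(\mathbf x)\in R^m$, with larger outcomes being better. We write $\mathbf e_i$ for the $i$-th unit vector.

A reflexive and transitive relation $\succeq$ on $R^m$, with strict part $\succ$, is a *fair rational preference relation* if every vector is indifferent to its permutations and

$$\mathbf y+\varepsilon\mathbf e_i\succ\mathbf y\quad\text{for }\varepsilon>0, \tag{1}$$

$$\mathbf y-\varepsilon\mathbf e_i+\varepsilon\mathbf e_j\succ\mathbf y\quad\text{for }0<\varepsilon<y_i-y_j. \tag{2}$$

*Fair dominance* $\mathbf y'\succeq_e\mathbf y''$ means that $\mathbf y'\succeq\mathbf y''$ for all such relations. Similarly, $\mathbf y'\succ_e\mathbf y''$ means that $\mathbf y'\succ\mathbf y''$ for all of them.

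Let $\Theta(\mathbf y)$ be the nondecreasing rearrangement of $\mathbf y$, and let

$$\bar\theta_k(\mathbf y)=\min_{|S|=k}\ \sum_{i\in S}y_i$$

be the sum of its $k$ smallest outcomes. These sums are known to characterize fair dominance (Kostreva and Ogryczak, 1999). We need only the easy direction of that characterization.

**Theorem 1** *If $\mathbf y'\succeq_e\mathbf y''$, then*

$$\bar\theta_k(\mathbf y')\ge\bar\theta_k(\mathbf y'')\quad\text{for }k=1,\dots,m. \tag{3}$$

*If $\mathbf y'\succ_e\mathbf y''$, then at least one of these inequalities is strict.*

**Proof.** It suffices to check that (3) is itself a fair rational preference relation. It is reflexive, transitive and unaffected by permutations. The increase (1) lowers no subset sum. The transfer (2) lowers the sum over $S$ only when $i\in S$ and $j\notin S$, and the new sum then still exceeds the old sum over $(S\setminus\{i\})\cup\{j\}$. Thus neither operation lowers any $\bar\theta_k$. Both change $\Theta(\mathbf y)$, so both raise some $\bar\theta_k$. □

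The next section uses only the conclusions of Theorem 1. Its results therefore hold equally when dominance is defined by sequences of permutations, transfers and increases, or directly by (3).

## 3 Inequality measures and fair consistency

An *inequality measure* is a function $\varrho:R^m\to R$ that is symmetric (depends only on the distribution of outcomes), vanishes on constant vectors and is positive elsewhere. If it is convex and positively homogeneous, then it is continuous, like every finite convex function on $R^m$, and

$$\varrho\Big(\sum_j t_j\mathbf y^j\Big)\le\sum_j t_j\,\varrho(\mathbf y^j)\quad\text{whenever all }t_j\ge0. \tag{4}$$

Let $\mu(\mathbf y)=\frac1m\sum_i y_i$. The measure is *mean-complementary fairly consistent* if

$$\mathbf y'\succeq_e\mathbf y''\quad\Rightarrow\quad\mu(\mathbf y')-\varrho(\mathbf y')\ge\mu(\mathbf y'')-\varrho(\mathbf y''). \tag{5}$$

The consistency is *strong* if, in addition, the inequality is strict whenever $\mathbf y'\succ_e\mathbf y''$.

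The maximum downside semideviation is $\Delta(\mathbf y)=\mu(\mathbf y)-\min_i y_i$. The measure is *$\Delta$-bounded* if $\varrho\le\Delta$, and *strictly $\Delta$-bounded* if $\varrho(\mathbf y)<\Delta(\mathbf y)$ for every nonconstant $\mathbf y$. It is *strictly convex on equally distributed outcomes* if $\varrho(\lambda\mathbf y+(1-\lambda)\mathbf z)<\varrho(\mathbf y)$ whenever $0<\lambda<1$ and $\mathbf z\ne\mathbf y$ is a permutation of $\mathbf y$.

Both forms of consistency come from the following estimate.

**Theorem 2** *Let $\varrho:R^m\to R$ be symmetric, convex and positively homogeneous. Let $\mathbf u,\mathbf v\in R^m$ satisfy $u_1\le\dots\le u_m$ and $c_k=\sum_{i=1}^k(u_i-v_i)\ge0$ for $k=1,\dots,m$. Then*

$$\varrho(\mathbf u)\le\varrho(\mathbf v)+c_m\,\varrho(\mathbf e_m). \tag{6}$$

**Proof.** Adding $\varepsilon(1,2,\dots,m)$ to both vectors changes no $c_k$, so by continuity we may assume $u_1<\dots<u_m$. For $k<m$, let $\mathbf u^k$ be $\mathbf u$ with coordinates $k$ and $k+1$ exchanged, and put $a_k=c_k/(u_{k+1}-u_k)\ge0$. Then $a_k(\mathbf u^k-\mathbf u)=c_k(\mathbf e_k-\mathbf e_{k+1})$. Since $u_i-v_i=c_i-c_{i-1}$, where $c_0=0$, we obtain

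$$\Big(1+\sum_{k<m}a_k\Big)\mathbf u=\mathbf v+\sum_{k<m}a_k\mathbf u^k+c_m\mathbf e_m. \tag{7}$$

Apply $\varrho$, using homogeneity on the left and (4) on the right. As $\varrho(\mathbf u^k)=\varrho(\mathbf u)$, the terms containing the $a_k$ cancel and (6) remains. □

For instance, with $\mathbf u=(2,3,6)$ and $\mathbf v=(1,1,7)$, identity (7) reads

$$3\,(2,3,6)=(1,1,7)+(3,2,6)+(2,6,3)+2\,(0,0,1),$$

so that $3\varrho(\mathbf u)\le\varrho(\mathbf v)+2\varrho(\mathbf u)+2\varrho(\mathbf e_3)$.

The next two statements are Theorems 3 and 4 of Ogryczak (2005).

**Theorem 3** *Every convex, positively homogeneous and $\Delta$-bounded inequality measure is mean-complementary fairly consistent.*

**Proof.** Let $\mathbf y'\succeq_e\mathbf y''$. By (3), Theorem 2 applies to $\mathbf u=\Theta(\mathbf y')$ and $\mathbf v=\Theta(\mathbf y'')$. Since $\varrho(\mathbf e_m)\le\Delta(\mathbf e_m)=1/m$, it gives

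$$\varrho(\mathbf y')-\varrho(\mathbf y'')\le c_m\,\varrho(\mathbf e_m)\le\frac{c_m}{m}=\mu(\mathbf y')-\mu(\mathbf y''), \tag{8}$$

which is (5). □

**Theorem 4** *Every convex, positively homogeneous and strictly $\Delta$-bounded inequality measure that is strictly convex on equally distributed outcomes is strongly mean-complementary fairly consistent.*

**Proof.** Let $\mathbf y'\succ_e\mathbf y''$ and keep the notation of the preceding proof. Now $\varrho(\mathbf e_m)<1/m$, so the second inequality in (8) is strict if $c_m>0$.

Suppose that $c_m=0$, and let $k$ be the first index maximizing $c_k$. By Theorem 1 we have $c_k>0$, so $k<m$. From $c_{k-1}<c_k$ and $c_{k+1}\le c_k$ we get

$$v_k<u_k\le u_{k+1}\le v_{k+1}.$$

Put $\mathbf w=\mathbf v+\varepsilon(\mathbf e_k-\mathbf e_{k+1})$ with $0<\varepsilon<\min\{c_k,\,v_{k+1}-v_k\}$. This vector lies strictly between $\mathbf v$ and the vector obtained by exchanging $v_k$ and $v_{k+1}$, so $\varrho(\mathbf w)<\varrho(\mathbf v)$. Replacing $\mathbf v$ by $\mathbf w$ changes only $c_k$, which stays positive. Theorem 2 does not require its second vector to be ordered, so it gives $\varrho(\mathbf u)\le\varrho(\mathbf w)<\varrho(\mathbf v)$. The means are equal, hence (5) is strict. □

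## 4 Trade-off bounds and bicriteria models

The last two proofs use boundedness only through the number $\varrho(\mathbf e_m)$. They therefore determine exactly how heavily inequality may be penalized. For $\alpha>0$, the measure $\varrho$ is called (strongly) *fairly $\alpha$-consistent* if $\alpha\varrho$ is (strongly) consistent in the sense of (5).

**Corollary 1** *Let $\varrho$ be a convex and positively homogeneous inequality measure, and put $\alpha^*=1/(m\varrho(\mathbf e_m))$. Then $\varrho$ is fairly $\alpha$-consistent iff $\alpha\le\alpha^*$. If $\varrho$ is also strictly convex on equally distributed outcomes, then it is strongly fairly $\alpha$-consistent iff $\alpha<\alpha^*$.*

**Proof.** For sufficiency, apply the proofs of Theorems 3 and 4 to $\alpha\varrho$. For necessity, note that $\mathbf e_m\succ_e\mathbf 0$ by (1), while $\mu-\alpha\varrho$ takes the values $1/m-\alpha\varrho(\mathbf e_m)$ and $0$ at these two vectors. □

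Table 1 is obtained by evaluating the usual measures at $\mathbf e_m$. In four cases the exact bound is larger than the sufficient bound given by Ogryczak (2005).

Table 1: Largest coefficients for fair $\alpha$-consistency

| Measure | Formula | Bound of 2005 | Exact bound $\alpha^*$ |
|---|---|---|---|
| Standard semideviation | $\big(\frac1m\sum_i(\mu-y_i)_+^2\big)^{1/2}$ | $1$ | $\sqrt{m/(m-1)}$ |
| Standard deviation | $\big(\frac1m\sum_i(y_i-\mu)^2\big)^{1/2}$ | $1/\sqrt{m-1}$ | $1/\sqrt{m-1}$ |
| Mean semideviation | $\frac1m\sum_i(\mu-y_i)_+$ | $1$ | $m/(m-1)$ |
| Mean absolute deviation | $\frac1m\sum_i\lvert y_i-\mu\rvert$ | $1/2$ | $m/(2m-2)$ |
| Maximum semideviation | $\mu-\min_i y_i$ | $1$ | $1$ |
| Maximum absolute deviation | $\max_i\lvert y_i-\mu\rvert$ | $1/(m-1)$ | $1/(m-1)$ |
| Mean absolute difference | $\frac1{2m^2}\sum_{i,j}\lvert y_i-y_j\rvert$ | $1$ | $m/(m-1)$ |
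| Maximum absolute difference | $\max_{i,j}\lvert y_i-y_j\rvert$ | $1/m$ | $1/m$ |

Consistency is never strong at $\alpha=\alpha^*$, because $\mathbf e_m$ and $\mathbf 0$ then receive the same value. In particular, the endpoint $\alpha=1/\sqrt{m-1}$ must be excluded from the range of strong consistency reported for the standard deviation in the 2005 paper. This does not affect its Theorems 3 and 4.

As in that paper, consistency carries over to the bicriteria model

$$\max\ \{(\mu(\mathbf f(\mathbf x)),\ \mu(\mathbf f(\mathbf x))-\alpha\varrho(\mathbf f(\mathbf x)))\ :\ \mathbf x\in Q\}. \tag{9}$$

**Corollary 2** *Let $\varrho$ be a convex and positively homogeneous inequality measure, and let $0<\alpha\le\alpha^*$. A Pareto-optimal solution of (9) can be fairly dominated only by an allocation with the same values of $\mu$ and $\varrho$. If $\alpha<\alpha^*$ and $\varrho$ is strictly convex on equally distributed outcomes, then no allocation strictly fairly dominates it.*

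**Proof.** By Theorem 1 with $k=m$ and Corollary 1, a dominating allocation is at least as good in both criteria of (9). Pareto-optimality forces equality in both. Under the additional assumptions, strict dominance would make the second criterion strictly larger. □

## 5 Conclusions

For symmetric, convex and positively homogeneous measures, fair consistency reduces to identity (7) and the single test $\varrho(\mathbf e_m)\le1/m$. The identity handles all transfers and increases at once, with explicit coefficients.

The saving depends on how dominance is presented. When it is given by the cumulative inequalities (3), as in computations, the identity replaces the construction of a transfer sequence or a dual representation, together with the estimates that follow it. When a sequence of elementary moves is taken as given, the original argument is short too. The gain is then that one estimate replaces two estimates and an induction, under a bound that is necessary as well as sufficient.
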